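# A Laplace Transform Proof of the Limit Theorems for Simple Random Search

Claude

*Autonomous unpublished manuscript*

Chia and Glynn found the limit law of simulation-based random search in $\mathbb R^d$ when the budget is optimally divided between sampling points and replicating at them. We give a short proof: truncate the noise, compute one Laplace transform, and apply the continuity theorem. As in the original, the objective must have a unique, interior, nondegenerate maximum, and the noise distribution must vary continuously and have positive variance there. We need uniformly bounded moments of some order $p>\max(3,2+d/2)$, in place of $p>\max(3,d^2)$. We also restore a scale factor missing from the published statement. The same transform gives the limits for the other power-law divisions of the budget, under polynomial rather than exponential moment conditions.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]

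General Terms: Algorithms, Theory

Additional Key Words and Phrases: Simulation optimization, random search, extreme values, Laplace's method

## 1. INTRODUCTION

Consider the problem of computing

$$\alpha^*=\max_{\theta\in\Lambda}\alpha(\theta),\qquad \alpha(\theta)=EX(\theta), \tag{1}$$

where $\Lambda\subset\mathbb R^d$ and $X(\theta)$ is the output of a simulation. Simple random search draws $m$ points from $\Lambda$, averages $n$ replications at each, and reports the largest average. A budget of $c$ simulations must therefore be divided between $m$ and $n$.

Without noise, the error has a Weibull limit; see Archetti et al. [1977], de Haan [1981], and Dórea [1986]. With noise, consistency was studied by Devroye [1978] and Ensor and Glynn [1997], and rates for low-dispersion point sets by Yakowitz et al. [2000]. Zhou and Spall [2026] give rates for a sequential variant. The work closest to ours is Chia and Glynn [2013], to whom all the limit laws for noisy search below are due. Their main result, Theorem 3.2, treats the balanced allocation, in which $m$ has order $n^{d/4}$ and the error has order $c^{-2/(d+4)}$.

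Their proof, the only one we know of, estimates a tail probability directly. It splits $\Lambda$ at a carefully tuned distance from the maximizer. It uses the Berry–Esseen theorem on the inner part, and a moment inequality for sums together with a geometric argument on the outer part. It then balances the errors and evaluates the limit in hyperspherical coordinates.

We compute a Laplace transform instead. A sample mean differs from $\alpha^*$ by its noise minus the optimality gap at its point. The transform turns this difference into a product, and in the limit each factor is a Gaussian integral. This has three consequences.

(a) The main theorem follows without any of the steps just listed; see Theorem 3.2. The only limit theorem of probability that we quote is the continuity theorem for moment generating functions.

(b) Its moment condition becomes $p>\max(3,2+d/2)$. This equals the original condition for $d=1$ and is weaker for every $d\ge2$.

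(c) The same formula handles the unbalanced allocations $m\sim rc^q$, with moments of order $p>\max(3,2/(1-q))$ replacing exponential moments; see Theorem 3.3.

The ingredients are classical. Truncating before taking exponential moments is the device of Fuk and Nagaev [1971]. Recovering the mass near an endpoint from a transform is the idea of Karamata's Tauberian theorem [Feller 1971, Section XIII.5]. Our contribution is to combine them for this problem.

Section 2 sets out the model and two elementary lemmas. Section 3 proves the limit theorems, numbered as in Chia and Glynn [2013], and Section 4 concludes.

## 2. PROBLEM FORMULATION AND BASIC THEORY

Let $\Lambda\subset\mathbb R^d$ be compact, and let $g$ be a probability density that is continuous and positive on $\Lambda$ and zero elsewhere. Given the budget $c$, choose $m$ and put $n=\lfloor c/m\rfloor$. The points $\theta_1,\dots,\theta_m$ are independent and identically distributed (iid) with density $g$. Given these points, the outputs $X_j(\theta_i)$, $i\le m$, $j\le n$, are independent, and $X_j(\theta_i)$ has the law of $X(\theta)$ at $\theta=\theta_i$. The estimator of (1) is

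$$\hat\alpha(c)=\max_{i\le m}\frac1n\sum_{j=1}^nX_j(\theta_i).$$

Limits are taken as $c\to\infty$ unless stated otherwise, and $N$ denotes a standard normal variable.

*Assumption* 1. The function $\alpha$ is continuous on $\Lambda$ and attains its maximum at a single point $\theta^*$, which is interior to $\Lambda$.

*Assumption* 2. The function $\alpha$ is twice continuously differentiable near $\theta^*$, and its Hessian $H$ at $\theta^*$ is negative definite.

Both follow from Assumptions 4–6 of Chia and Glynn [2013]. Write

$$\Delta(\theta)=\alpha^*-\alpha(\theta),\qquad K=\frac{(2\pi)^{d/2}g(\theta^*)}{\sqrt{|\det H|}}.$$

The first lemma is Laplace's method.

**LEMMA 2.1.** *Under Assumptions 1 and 2, if $f:\Lambda\to\mathbb R$ is bounded, measurable, and continuous at $\theta^*$, then*

$$\lambda^{d/2}E\big[f(\theta_1)e^{-\lambda\Delta(\theta_1)}\big]\to Kf(\theta^*)\qquad\text{as }\lambda\to\infty.$$

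PROOF. By Taylor's theorem, $\Delta(\theta^*+v)=-\tfrac12v^THv+o(\|v\|^2)$. Since $\Delta$ is continuous and positive elsewhere on the compact set $\Lambda$, there is $\kappa>0$ with $\Delta(\theta)\ge\kappa\|\theta-\theta^*\|^2$ on $\Lambda$. Substituting $\theta=\theta^*+u/\sqrt\lambda$ turns the left side into

$$\int (fg)(\theta^*+u/\sqrt\lambda)\,e^{-\lambda\Delta(\theta^*+u/\sqrt\lambda)}\,du,$$

with the integrand taken to be zero when $\theta\notin\Lambda$. The integrand is bounded by a constant times $e^{-\kappa\|u\|^2}$. It tends to $f(\theta^*)g(\theta^*)e^{u^THu/2}$, whose integral is $Kf(\theta^*)$. Dominated convergence completes the proof. □

The second lemma passes from transforms to maxima. It uses the continuity theorem of Curtiss [1942]: *if the moment generating functions of probability laws $P_k$ and $P$ are finite on an open interval containing zero, and those of $P_k$ converge pointwise there to that of $P$, then $P_k\Rightarrow P$.* Versions for $\sigma$-finite measures are known [Yakymiv 2011], but the case we need is immediate.

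**LEMMA 2.2.** *For each $c$, let $V_1,\dots,V_m$ be iid and bounded above, where $m\to\infty$. Let $\mu$ be a nonzero measure on $\mathbb R$ without atoms. If*

$$mEe^{tV_1}\to\int e^{tz}\mu(dz)<\infty\qquad\text{for every }t>0,$$

*then $P(\max_{i\le m}V_i\le x)\to e^{-\mu(x,\infty)}$ for every real $x$.*

PROOF. Call the two transforms $L_c(t)$ and $L(t)$. The probability measures $e^zmP(V_1\in dz)/L_c(1)$ have moment generating functions $L_c(1+s)/L_c(1)$, which tend to $L(1+s)/L(1)$ for $|s|<1$. They therefore converge weakly to $e^z\mu(dz)/L(1)$. Integrating the bounded function $e^{-z}I(z>x)$, which is discontinuous only at $x$, gives $mP(V_1>x)\to\mu(x,\infty)$. Hence $(1-P(V_1>x))^m\to e^{-\mu(x,\infty)}$. □

## 3. LIMIT DISTRIBUTIONS FOR THE MAXIMUM

We begin with exact function evaluations, where the lemmas apply directly. This case illustrates the method and is not needed for Theorem 3.2. Let $Z$ be the Weibull variable with

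$$P(Z>x)=e^{-(ax)^{d/2}}\quad(x\ge0),\qquad a=\big(K/\Gamma(d/2+1)\big)^{2/d}.$$

**THEOREM 3.1.** *Suppose that Assumptions 1 and 2 hold, that $X(\theta)=\alpha(\theta)$ a.s. for each $\theta$, and that $m=\lfloor c\rfloor$. Then $c^{2/d}(\alpha^*-\hat\alpha(c))\Rightarrow Z$.*

PROOF. Put $V_i=-m^{2/d}\Delta(\theta_i)$. Lemma 2.1 gives $mEe^{tV_1}\to Kt^{-d/2}$. This is the transform of the measure $\mu_0$ with density $K|z|^{d/2-1}/\Gamma(d/2)$ on $z<0$. Since $\mu_0(-x,\infty)=(ax)^{d/2}$ for $x\ge0$, Lemma 2.2 yields $-\max_iV_i\Rightarrow Z$. □

With noise, the search error $m^{-2/d}$ competes with the sampling error $n^{-1/2}$. They have the same order when, for some $0<r<\infty$,

$$m\sim rc^{d/(d+4)},\qquad n\sim r^{-1}c^{4/(d+4)}. \tag{2}$$

Put $\sigma^2(\theta)=\operatorname{var}X(\theta)$ and $\sigma_*=\sigma(\theta^*)$. The next two conditions are Assumptions 7 and 8 of Chia and Glynn [2013].

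*Assumption* 3. The law of $X(\theta)$ is weakly continuous in $\theta\in\Lambda$.

*Assumption* 4. $\sigma_*>0$.

We also impose the moment condition

$$\sup_{\theta\in\Lambda}E|X(\theta)|^p<\infty, \tag{3}$$

always with $p>3$. It makes the variables $X(\theta)^2$ uniformly integrable, so under Assumption 3 the function $\sigma^2(\cdot)$ is continuous and bounded.

**THEOREM 3.2.** *Suppose that Assumptions 1–4 hold and that (3) holds for some $p>\max(3,2+d/2)$. If $m$ and $n$ satisfy (2), then*

$$n^{1/2}(\hat\alpha(c)-\alpha^*)\Rightarrow\beta,\qquad\text{or equivalently,}\qquad c^{2/(d+4)}(\hat\alpha(c)-\alpha^*)\Rightarrow r^{1/2}\beta,$$

*where*

$$P(\beta\le x)=\exp\left(-w\int_0^\infty P\Big(N>\frac{2x+y}{2\sigma_*}\Big)y^{d/2-1}dy\right),\qquad w=\frac{r^{(d+4)/4}g(\theta^*)\pi^{d/2}}{\Gamma(d/2)\sqrt{|\det H|}}.$$

PROOF. *Step 1: truncate.* Put

$$\xi_{ij}=\frac{X_j(\theta_i)-\alpha(\theta_i)}{\sqrt n},\qquad W_i=-\sqrt n\,\Delta(\theta_i)+\sum_{j=1}^n\min(\xi_{ij},1).$$

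The $W_i$ are iid and bounded above. Their maximum equals $\sqrt n(\hat\alpha(c)-\alpha^*)$ unless some $\xi_{ij}$ exceeds 1. By the union bound and Markov's inequality,

$$P\Big(\sqrt n(\hat\alpha(c)-\alpha^*)\ne\max_iW_i\Big)\le mnP(\xi_{11}>1)=O(cn^{-p/2}). \tag{4}$$

This tends to zero, because $c$ has order $n^{1+d/4}$ and $p>2+d/2$. It remains to show that $\max_iW_i\Rightarrow\beta$.

*Step 2: compute the transform.* Fix $t>0$. For every real $z$,

$$\big|e^{t\min(z,1)}-1-tz-t^2z^2/2\big|\le2e^t|z|^3.$$

For $|z|\le1$ this follows from the exponential series. For $|z|>1$, both $e^{t\min(z,1)}$ and $|1+tz+t^2z^2/2|$ are at most $e^t|z|^3$.

Given $\theta_1=\theta$, the $\xi_{1j}$ are iid with mean zero, variance $\sigma^2(\theta)/n$, and third absolute moment $O(n^{-3/2})$. Therefore

$$E\big[e^{tW_1}\mid\theta_1=\theta\big]=e^{-t\sqrt n\Delta(\theta)}\Big(1+\frac{t^2\sigma^2(\theta)}{2n}+O(e^tn^{-3/2})\Big)^n, \tag{5}$$

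where the implied constant depends on neither $\theta$ nor $t$. The $n$th power equals $e^{t^2\sigma^2(\theta)/2}(1+o(1))$ uniformly in $\theta$, so

$$Ee^{tW_1}\sim E\big[e^{t^2\sigma^2(\theta_1)/2}\,e^{-t\sqrt n\Delta(\theta_1)}\big]. \tag{6}$$

Apply Lemma 2.1 with $\lambda=t\sqrt n$. Since $mn^{-d/4}\to r^{(d+4)/4}$, we obtain

$$mEe^{tW_1}\to r^{(d+4)/4}Kt^{-d/2}e^{t^2\sigma_*^2/2}. \tag{7}$$

*Step 3: recognize the limit.* The atomless measure

$$\mu(B)=w\int_0^\infty P(\sigma_*N-y/2\in B)\,y^{d/2-1}dy$$

has transform $we^{t^2\sigma_*^2/2}\,\Gamma(d/2)(2/t)^{d/2}$, which is the right side of (7). Lemma 2.2 now gives $P(\max_iW_i\le x)\to e^{-\mu(x,\infty)}=P(\beta\le x)$. The second form of the conclusion follows from $c^{2/(d+4)}\sim(rn)^{1/2}$. □

The hypotheses of Chia and Glynn [2013, Theorem 3.2] imply ours, because $\max(3,d^2)\ge\max(3,2+d/2)$ for every $d\ge1$. Our $\beta$ is the same as theirs.

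Their printed conclusion, $c^{2/(d+4)}(\hat\alpha(c)-\alpha^*)\Rightarrow\beta$, needs one correction. From its first display onward, their proof concerns $n^{1/2}(\hat\alpha(c)-\alpha^*)$, and passing to the normalization in $c$ introduces the factor $r^{1/2}$. The printed form is thus correct only for $r=1$. Theorem 3.2 gives the correct form for every $r$.

For the remaining allocations, we let $t$ in (6) tend to zero or to infinity.

**THEOREM 3.3.** *Suppose that Assumptions 1–4 hold, that $m\sim rc^q$ with $0<q<1$ and $0<r<\infty$, and that (3) holds for some $p>\max(3,2/(1-q))$.*

*(i) If $q<d/(d+4)$, then $c^{2q/d}(\alpha^*-\hat\alpha(c))\Rightarrow r^{-2/d}Z$.*

*(ii) If $q>d/(d+4)$, then*

$$\Big(\frac{c^{1-q}}{\log c}\Big)^{1/2}(\hat\alpha(c)-\alpha^*)\Rightarrow\sigma_*\sqrt{2r\gamma},\qquad\text{where }\gamma=\frac{d+4}{4}\Big(q-\frac d{d+4}\Big).$$

PROOF. Here $n\sim r^{-1}c^{1-q}$, so the bound (4) again tends to zero and we may work with $\max_iW_i$. Moreover, (6) remains valid when $t>0$ depends on $c$, provided that $e^t=o(\sqrt n)$. Indeed, the base of the power in (5) is $1+O(e^t/n)$. The logarithm of that power is therefore $t^2\sigma^2(\theta)/2+O(e^tn^{-1/2}+e^{2t}/n)$, uniformly in $\theta$.

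For (i), note that $b=m^{2/d}n^{-1/2}\to0$. Fix $s>0$ and take $t=sb$ in (6). By Lemma 2.1,

$$mEe^{sbW_1}\sim mEe^{-sm^{2/d}\Delta(\theta_1)}\to Ks^{-d/2}.$$

This is the transform of $\mu_0$, so Lemma 2.2 gives $-b\max_iW_i\Rightarrow Z$. Hence $m^{2/d}(\alpha^*-\hat\alpha(c))\Rightarrow Z$, which is (i).

For (ii), put $Y_i=W_i/\sqrt{\log c}$. We claim that, for each fixed $s>0$,

$$mEc^{sY_1}=c^{\gamma+s^2\sigma_*^2/2+o(1)}. \tag{8}$$

Take $t=s\sqrt{\log c}$ and $\lambda=t\sqrt n$. By (6),

$$Ec^{sY_1}\sim E\big[c^{s^2\sigma^2(\theta_1)/2}e^{-\lambda\Delta(\theta_1)}\big].$$

Given $\varepsilon>0$, choose a ball $U\subset\Lambda$ centered at $\theta^*$ on which $|\sigma^2(\theta)-\sigma_*^2|\le\varepsilon$. Outside $U$, the gap $\Delta$ is bounded away from zero, so that region contributes $O(c^{-k})$ for every $k$. On $U$, Lemma 2.1 gives

$$mE\big[I(\theta_1\in U)e^{-\lambda\Delta(\theta_1)}\big]\sim Km\lambda^{-d/2}=c^{\gamma+o(1)},$$

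because $\gamma=q-(1-q)d/4$. Letting $\varepsilon\downarrow0$ proves (8).

We now show that $\max_iY_i\Rightarrow x_*=\sigma_*\sqrt{2\gamma}$, using the standard argument behind the Gärtner–Ellis theorem [Dembo and Zeitouni 1998, Section 2.3]. For $x>x_*$, Markov's inequality and (8) with $s=x/\sigma_*^2$ give

$$P(\max_iY_i>x)\le mP(Y_1>x)\le c^{\gamma-x^2/(2\sigma_*^2)+o(1)}\to0.$$

For the other direction, fix $0<\delta<x_*/2$. Put $y=x_*-\delta$, $s=y/\sigma_*^2$, and $\eta=\delta/\sigma_*^2$, so that $\eta<s$. Considering separately the cases $|Y_1-y|\le\delta$, $Y_1>y+\delta$, and $Y_1<y-\delta$ shows that

$$c^{sY_1}\le c^{s(y+\delta)}I(Y_1\ge y-\delta)+c^{(s+\eta)Y_1-\eta(y+\delta)}+c^{(s-\eta)Y_1+\eta(y-\delta)}.$$

Multiply by $m$ and take expectations. By (8), each of the last two terms is $c^{-\eta\delta/2+o(1)}$ times the left side, and so is negligible. Consequently,

$$mP(Y_1\ge x_*-2\delta)\ge c^{\gamma+s^2\sigma_*^2/2-s(y+\delta)+o(1)}=c^{\delta^2/(2\sigma_*^2)+o(1)}\to\infty.$$

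It follows that $P(\max_iY_i<x_*-2\delta)\le e^{-mP(Y_1\ge x_*-2\delta)}\to0$. Thus $(n/\log c)^{1/2}(\hat\alpha(c)-\alpha^*)\Rightarrow x_*$, and (ii) follows from $c^{1-q}\sim rn$. □

Chia and Glynn [2013, Theorem 3.3] obtain these conclusions under a uniform exponential moment bound, which implies (3) for every $p$.

## 4. CONCLUSION

The three regimes for noisy search all come from the transform (6), taken with $t$ small, fixed, or large. In its limit (7), the factor $t^{-d/2}$ records the quadratic shape of the objective near $\theta^*$, and the factor $e^{t^2\sigma_*^2/2}$ records the simulation noise. The measure that determines $\beta$ is accordingly a multiple of the noiseless measure $\mu_0$ convolved with a normal law.

Moments beyond the third enter only through the truncation bound (4). The exponent $2+d/2$ is what that bound requires under the balanced allocation, and we do not claim that it is the smallest possible.
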